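# Streaming k-Means Learns Mixtures of Gaussians without Seeding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raghunathan, Krishnaswamy and Jain showed that constant-step streaming $k$-means learns an equally weighted mixture of spherical Gaussians if a spectral method first places one center near each true mean. We ask whether the update can find the clusters by itself. In high dimension it can, provided that its step size $\eta$ is *large* enough. Let the means be $C\sigma$-separated in $\mathbb R^d$, with $d\gg C^4$, and suppose that
$$C^2\ll\eta d\ll C^4/\log^4d .$$
Here $\ll$ hides polynomials in $k$ and in the aspect ratio of the means and seeds. We prove that from any seeds, including identical seeds and spurious local minima, the unmodified algorithm reaches the exact clustering after $O(\frac k\eta\log C)$ samples, with high probability. Averaging the points it then assigns estimates the means at the optimal rate. Both ends of the window are necessary up to the hidden and logarithmic factors. The mechanism is the variance of the update. A center accumulates noise each time it wins a sample, and this handicap forces the centers to share the stream equally.

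## 1 Introduction

Streaming $k$-means [13] keeps $k$ centers and moves the nearest one a fraction $\eta$ of the way toward each new point. It is stochastic gradient descent on the $k$-means objective. For $k\ge3$ this objective has spurious local minima however well the clusters are separated [17]. Typically one center covers two clusters while two other centers split a third.

Recovery guarantees therefore begin with a seeding phase. For a mixture of $k$ equally weighted Gaussians with separation $C\sigma$, Raghunathan, Krishnaswamy and Jain [18] run online PCA on about $k^3d^3$ samples to obtain seeds. They then take $\eta$ small enough that every center stays within $C\sigma/10$ of its mean. The step size contributes a variance of order $\eta d\sigma^2$, which is an error term in their analysis. We ask what the same update does when this variance is much larger than the squared distances between the means, and whether it still needs the seeds.

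**Our Results.** It does not need them. For $C^2\ll\eta d\ll C^4/\log^4d$ and $d\gg C^4$, streaming $k$-means finds the true clustering from arbitrary seeds (Theorem 1). This holds for every $k$ and every arrangement of the means. The algorithm uses exactly $k$ centers, with no restarts, projections or constraints. Below the window it can stay at a wrong clustering for exponentially many steps. Above the window its assignments are nearly independent of the labels (Theorem 2).

The explanation is short. After $n$ wins, a center carries noise of squared norm about $\frac12\eta d\sigma^2(1-e^{-2\eta n})$. This noise is almost orthogonal to the means, so it increases the center's squared distance to every cluster by the same amount. A center that has won too often therefore starts to lose, and all centers are driven to win at equal rates. Under that constraint, the only stable assignments are perfect matchings between centers and clusters. The handicaps eventually level off, but by then a matching has been found.

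**Technical Challenges.** The balancing is approximate and temporary. We must show that the centers leave every unstable assignment before it wears off, so an asymptotic non-convergence theorem does not suffice. Also, the $k$-means objective increases as noise accumulates and cannot serve as a potential. We construct other potentials, which bound both the imbalance and the motion of the assignment probabilities. We then show that an unstable assignment forces such motion, by following the difference of two independent continuations of the stream.

**Related Work.** Analyses of online and stochastic $k$-means give convergence to stationary points, or recovery from good seeds [18, 19, 20]. With the correct number of centers, EM converges globally for two balanced components [5] and can fail for three or more [8]. Over-parameterized gradient EM converges globally at separation of order $\sqrt d$ [23], and can fail at separation $d^{1/2-\epsilon}$ [22]. In [22], the noise in seeds drawn from the data lets one center take everything. Our effect has the opposite sign, because our centers gain noise when they win. For two clusters in high dimension, Lederman et al. [10] show that offline Lloyd iterations can freeze while Hartigan's method succeeds. We know of no earlier recovery guarantee from arbitrary seeds for the unmodified $k$-means update with $k\ge3$.

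*Explicit* balancing is an old idea. It appears in DeSieno's conscience rule [6], in the prices of Bertsekas's auction algorithm [2], and in Sinkhorn EM, which avoids some bad optima [14, 15]. Closest to us, Luo and Mixon [12] prove a benign landscape for an averaged balanced $k$-means objective, together with local finite-sample guarantees. We show that the ordinary update balances itself, and we analyze its whole random trajectory. Describing online learning by inner products, with a correction proportional to $\eta d$, follows [1, 3]. Our escape lemma is a quantitative argument in the spirit of Pemantle [16]. Spectral and moment methods [11, 21] tolerate much smaller separation than we do.

**Paper Outline.** Sections 2 and 3 give the model and the results. Section 4 shows that the algorithm finds a matching, and Section 5 that it keeps it. Section 6 treats step sizes outside the window. The appendices prove the supporting lemmas.

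## 2 Setup and Notation

Let $k\ge2$ and $d\ge3$. The stream is
$$x^t=\mu^\star_{j_t}+z^t,\qquad j_t\sim\mathrm{Unif}\{1,\dots,k\},\qquad z^t\sim\mathcal N(0,\sigma^2I_d),$$
with all variables independent. We call $j_t$ the *label* of $x^t$. The centers after $t$ samples are $\mu_1^t,\dots,\mu_k^t$, and the $\mu_i^0$ are the *seeds*. We often drop the index $t$.

**Center Separation.** Put $C_{jj'}=\|\mu_j^\star-\mu_{j'}^\star\|/\sigma$ and $C=\min_{j\ne j'}C_{jj'}>0$. Let $R\sigma$ be the diameter of the set of all means and seeds. The *aspect ratio* is $R/C$.

## 3 Algorithm and Main Result

The following is the update loop of [18], without their initialization routine.

> **Algorithm 1** (step $\eta$, seeds $\mu_1^0,\dots,\mu_k^0$). For $t=1,2,\dots$:
> 1. Let $i_t=\arg\min_i\|x^t-\mu_i^{t-1}\|$, breaking ties arbitrarily. Center $i_t$ *wins* $x^t$.
> 2. Set $\mu_{i_t}^t=(1-\eta)\mu_{i_t}^{t-1}+\eta x^t$, and leave the other centers unchanged.

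**Theorem 1.** *There is an absolute constant $c$ such that the following holds for all means, all seeds and all $\delta\in(0,1)$. Put $B=kR/(C\delta)$ and suppose that*
$$d\ge B^cC^4,\qquad B^cC^2\le\eta d\le\frac{C^4}{B^c\log^4d}.\tag{1}$$
*Let*
$$N_0=\Big\lceil\frac{k}{2\eta}\log\frac{8\eta d}{C^2}\Big\rceil,\qquad N=\Big\lfloor\exp\frac{C^4}{B^c\eta d}\Big\rfloor .$$
*With probability at least $1-\delta$, there is a permutation $\varsigma$ such that $i_t=\varsigma(j_t)$ for every $N_0<t\le N$.*

The horizon $N$ is always superpolynomial in $d$. Between times $N_0$ and $N$, each center is at distance about $\sigma\sqrt{\eta d/2}\gg R\sigma$ from every mean. So the clustering is exact although the proximity condition of [18] fails throughout. To estimate the means, we average.

**Corollary 1.** *Assume (1), and let $8k\log(k/\delta)\le n\le N-N_0$. Let $\hat\mu_i$ be the average of the samples won by center $i$ at times $N_0<t\le N_0+n$. With probability at least $1-3\delta$,*
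$$\max_j\|\hat\mu_{\varsigma(j)}-\mu_j^\star\|^2\le4\sigma^2kd/n .$$

**Theorem 2 (The window is necessary).**

*(a) Let $k=3$, and let $u$ be a vector of norm $C\sigma$. Take the means $0,u,10u$ and the seeds $0,10u,10u$. Suppose that $\eta d\le C^2\le d$. With probability at least $1-21ne^{-C^2/800}$, center 1 wins every sample with label 1 or 2 among the first $n$.*

*(b) Take any means and seeds with $R\ge1$. Suppose that $\eta\le\frac12$ and $\eta d\ge c'k^2R^4$, for a large absolute constant $c'$. Let $t\ge2k/\eta$. With probability at least $1-7kte^{-R^2/8}$ over the first $t$ samples, the laws of $i_{t+1}$ given any two values of $j_{t+1}$ are within total variation distance $4R^2\sqrt{k/(\eta d)}$.*

**Remarks.** The window (1) is nonempty exactly when $C\ge B^c\log^2d$. This is a stronger requirement than the $C=\Omega((k\log k)^{1/4})$ of [18], and we have not optimized $c$. The condition $d\ge B^cC^4$ describes the regime in which fluctuations of pairwise distances exceed the separation. If $\sigma$ is known, it can be enforced by appending coordinates of pure noise. All seeds may be placed at the origin, in which case $R\sigma\le2\max_j\|\mu_j^\star\|$. Equal weights, also assumed in the theorems of [18], are essential to our proof.

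**Time, space, and sample complexity.** The algorithm uses $O(dk)$ memory and $O(dk)$ time per sample. At the top of the window, $N_0=B^{O(1)}d\log^5d/C^4$. Anywhere in the window, Corollary 1 gives accuracy $C\sigma/20$ after $O(kd/C^2)$ samples in total. This order is needed even when the labels are revealed. The initialization bound in [18] for the same accuracy is of order $k^3d^3\log(dk)$.

**Analysis Overview.** Write $\mu_i=a_i+\xi_i$, starting from $a_i=\mu_i^0$ and $\xi_i=0$. When center $i$ wins $\mu_j^\star+z$, set
$$a_i\leftarrow(1-\eta)a_i+\eta\mu_j^\star,\qquad \xi_i\leftarrow(1-\eta)\xi_i+\eta z .$$
Theorem 3 shows that the noiseless parts $a_i$ come close to a permutation of the means. Section 5 shows that they stay close and that mistakes stop.

## 4 Streaming Update Analysis

By scaling and translating, assume that $\sigma=1$ and $\mu_1^\star=0$. Put
$$\nu=\frac{\eta d}{2-\eta},\qquad\rho=\frac{R^2}{\nu},\qquad w=\frac{2\sqrt\nu}{R^2}.$$
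Let $n_i$ be the number of samples won so far by center $i$, and define
$$q_{ij}=\frac{\|\mu_i-\mu_j^\star\|^2-\nu}{R^2},\quad \Gamma_{ii'}=\frac{\langle\mu_i,\mu_{i'}\rangle}{\nu},\quad D_{ij}=\frac{\|a_i-\mu_j^\star\|^2}{R^2},\quad p_i=\frac{(1-\eta)^{2n_i}}{\rho}.$$
Each $a_i$ lies in the convex hull of the means and seeds, so $D_{ij}\in[0,1]$. We call $p_i$ the *credit* of center $i$. The geometric mean of the credits is deterministic:
$$\bar p_t=\rho^{-1}(1-\eta)^{2t/k}.$$
The winner of a sample $\mu_j^\star+z$ is
$$\arg\min_i\,(q_{ij}+wg_i),\qquad\text{where } g_i=-\langle z,\mu_i\rangle/\sqrt\nu,\quad g\sim\mathcal N(0,\Gamma).\tag{2}$$

### 4.1 Accumulated Noise as Credit

Fix $\ell\le\sqrt d$. Call the noise $z$ of a new sample *typical* if $|\|z\|^2-d|\le\ell\sqrt d$, and $|\langle z,u\rangle|\le\ell\|u\|$ whenever $u$ is a mean, a seed or a current $\xi_i$. By the Gaussian and chi-square tail bounds, this fails with conditional probability at most $7ke^{-\ell^2/8}$.

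**Lemma 1.** *Let $\eta\le\frac12$ and $\ell\le R\le\sqrt\nu/2$. The following hold as long as all noises have been typical.*

*(a) $q_{ij}=D_{ij}-p_i+O(\ell w)$.*

*(b) $\Gamma_{ii'}=(1-\rho p_i)\mathbf 1\{i=i'\}+O(\rho+\ell/\sqrt\nu)$, and $|\langle\mu_i,\mu_j^\star\rangle|\le2R^2$.*

*(c) If $i$ wins a typical sample with label $j$, then $D_{ij}-p_i\le D_{i'j}-p_{i'}+O(\ell w)$ for all $i'$.*

*(d) $\max_ip_i\le(1-\eta)^{-2}\min_ip_i+1+O(\ell w)$.*

**Constants.** We now assume (1), except in Section 6 and the proof of Lemma 1. Let $K=B^{c_0}$ and $\alpha=K^{-c_1}$. The absolute constants $c_0,c_1,c$ are chosen sufficiently large, in that order. The constants hidden in $\mathrm{poly}(k)$ and $K^{O(1)}$ do not depend on them. Thus $\mathrm{poly}(k)$ is below any fixed positive power of $K$, and $K^{O(1)}\alpha$ is below any fixed negative power.

Take $\ell=\sqrt{80\log N}$. From (1) and $C\le R\le BC$ we get
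$$\rho\le\alpha,\qquad w\log^2d\le\alpha,\qquad \eta/w^2\le\alpha,\qquad \ell w\le\alpha .\tag{3}$$
Also $1/\sqrt\nu=\rho w/2$, $\ \ell\le1/w\le R\le d^{1/4}$, $\ \eta\ge1/d$ and $N\ge d^2$. All times used in this section are at most $d^2$.

From now on we draw each $z^t$ from the Gaussian law *conditioned on being typical*. The labels remain independent and uniform. This process can be coupled to agree with the original one up to time $N$, except with probability $7kN^{-9}$. For the new process, Lemma 1 holds surely.

Let $t_0$ be the first time with $\bar p_t\le K$, and let $t_1$ be the last time with $\bar p_t\ge\sqrt K$. For all $t\ge t_0$, Lemma 1 gives
$$\max_ip_i-\min_ip_i\le2,\qquad (q,\Gamma)\in\mathcal D:=\Big\{\max_{ij}|q_{ij}|\le2K,\ \|\Gamma-I\|\le K^2\alpha\Big\}.\tag{4}$$
The set $\mathcal D$ is convex. In the rest of this section, $t\ge t_0$.

### 4.2 Drift in a Single Iteration

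We give each step the length $\eta/k$. For an adapted process $\Psi$ and a set of times $\mathcal T$, write
$$\Delta\Psi=\Psi_{t+1}-\Psi_t,\qquad \dot\Psi=\frac k\eta\,\mathbb E[\Delta\Psi\mid\text{past}],\qquad\int_{\mathcal T}\Psi=\frac\eta k\sum_{t\in\mathcal T}\Psi_t .$$
Regard $q$ as a vector in $\mathbb R^{k^2}$, with standard basis $\mathbf e_{ij}$. On $\mathcal D$, define
$$F=\sum_j\mathbb E_{g\sim\mathcal N(0,\Gamma)}\min_i(q_{ij}+wg_i),\qquad\pi=\nabla_qF,\qquad H=-w\nabla_q^2F\succeq0 .$$
By (2), $\pi_{ij}$ is the probability that $i$ wins an unconditioned sample with label $j$. The columns of $\pi$ sum to 1. Its row sums $r_i=\sum_j\pi_{ij}$ are the winning rates of the centers.

Let $G$ be the symmetric block-diagonal matrix with one block $G^i$ for each center, where
$$G^i_{jj'}=\tfrac12\big(q_{ij}+q_{ij'}-C_{jj'}^2/R^2\big),\qquad\text{and put}\qquad v=-2G\pi .$$
Call a function on $\mathcal D$ *tame* if it and its first two derivatives in the variables $(q/w,\Gamma)$ are bounded by $K^{O(1)}$.

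**Lemma 2.** *The functions $F,\pi,H,G$ are tame. Moreover:*

*(a) If $i$ wins a sample with label $j$, then $\Delta q=\eta\big(-2G\mathbf e_{ij}+O(K^{O(1)}\alpha)\big)$ and $\|\Delta\Gamma\|\le K^{O(1)}\eta$.*

*(b) There are tame $b^q,b^\Gamma$ with $(\dot q,\dot\Gamma)=(b^q,b^\Gamma)+O(d^{-4})$. The function $(b^q-v)/w$ is tame, and $\|b^\Gamma\|\le K^{O(1)}\alpha$.*

*(c) Every tame $\Psi$ satisfies $\dot\Psi=\langle\nabla_q\Psi,b^q\rangle+O(K^{O(1)}\alpha)$.*

We also need three properties of $H$. Here $\partial_u$ is the derivative in direction $u$ with respect to $q/w$.

**Lemma 3.** *On $\mathcal D$, the following hold for every $u\in\mathbb R^{k^2}$.*

*(a) $\|\partial_u\pi\|^2+\|\partial_uH\|^2\le\mathrm{poly}(k)\,u^\top Hu$.*

*(b) If $\pi_{ij},\pi_{i'j}\ge1/K$, then $(u_{ij}-u_{i'j})^2\le K^{O(1)}u^\top Hu$.*

*(c) If $j$ is a uniform label and $i$ is the winner in (2), then $(u^\top Hu)^2\le\mathrm{poly}(k)\|u\|^2\,\mathrm{Var}(u_{ij})$.*

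Lemmas 1–3 are proved in Appendix A.

### 4.3 Two Potentials

Define the transport cost $W$, the imbalance $J$ and the energy $\mathcal E$ by
$$W=\sum_{ij}\pi_{ij}D_{ij},\qquad J=\sum_ip_i(r_i-1)^2,\qquad\mathcal E=\frac{v^\top Hv}{2w}.$$
All three are nonnegative. Also put
$$U_i=\frac1{R^2}\Big\|\sum_j\pi_{ij}(a_i-\mu_j^\star)\Big\|^2,\qquad V=W-\sum_iU_i,\qquad \mathrm{err}=\frac1K+\sum_i|r_i-1| .$$
The quantity $V$ vanishes when $\pi$ is a permutation matrix. The symbols $\approx$ and $\lesssim$ denote equality and inequality up to an additive term $\mathrm{poly}(k)\cdot\mathrm{err}$. Our potentials are
$$L=F+\sum_ip_i,\qquad Z=F-\pi^\top G\pi .$$

**Lemma 4.** *We have*
$$L\approx W,\qquad Z\approx V+J,\qquad \dot L\approx-2W+2V+2J,\qquad\dot Z\lesssim-\mathcal E-2J .$$

*Proof.* Let $P=\sum_ip_i$. Let $\pi_i$ be the $i$th row of $\pi$, and put $S_i=\pi_i^\top G^i\pi_i$ and $S=\sum_iS_i$. Since $\sum_i(r_i-1)=0$, (4) gives
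$$\sum_i(r_i-1)p_i\approx0.\tag{5}$$
Hence $\sum_ir_ip_i\approx P$ and $\sum_ir_i^2p_i\approx P+J$. By Lemma 1(a),
$$G^i_{jj'}=\langle a_i-\mu_j^\star,a_i-\mu_{j'}^\star\rangle/R^2-p_i+O(\alpha).$$
Therefore
$$S_i\approx U_i-r_i^2p_i,\qquad S\approx W-V-J-P,\qquad F\approx\langle\pi,q\rangle\approx W-P .$$
This proves the first two claims. Lemma 2 gives $\dot F\approx\langle\pi,v\rangle=-2S$. Also $\dot P\approx-2\sum_ir_ip_i\approx-2P$. Adding these proves the third claim.

For the last claim, apply Lemma 2(c) to $S$, differentiating first $\pi$ and then $G$:
$$\dot S\approx\frac{v^\top Hb^q}{w}+\sum_ir_i\sum_j\pi_{ij}v_{ij}=\frac{v^\top Hb^q}{w}-2\sum_ir_iS_i .$$
Since $H\succeq0$ and $\|b^q-v\|\le K^{O(1)}w$, the first term is at least $\mathcal E-K^{O(1)}w$. Thus
$$\dot Z\lesssim-\mathcal E+2\sum_i(r_i-1)S_i\approx-\mathcal E-2\sum_i(r_i-1)r_i^2p_i .$$
Now use (5) and the inequality $(r-1)r^2\ge(r-1)^2+(r-1)$, valid for $r\ge0$. ∎

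The quantities $W,V,L,\mathrm{err}$ are bounded by $\mathrm{poly}(k)$, and $|Z|\le K^{O(1)}$. Summing the two drift estimates therefore gives
$$\mathbb E\int_{\mathcal T}J\le\mathrm{poly}(k)\,\tau,\qquad\mathbb E\int_{\mathcal T}\mathcal E\le K^{O(1)}\tag{6}$$
for every interval $\mathcal T$ that starts at $t_0$ and has length $\tau\in[1,\log K]$. While the credits are large, the first bound forces the winning rates to be nearly equal.

### 4.4 Ruling Out Cycles via Martingales

Form a bipartite graph on centers and labels by joining $i$ to $j$ when $\pi_{ij}\ge1/K$. Let $\chi=1$ if this graph has a cycle, and $\chi=0$ otherwise.

**Lemma 5.** *If $\chi=0$, then $\pi$ is within $\mathrm{poly}(k)\cdot\mathrm{err}$ of a permutation matrix. In all cases, $|V|\le\mathrm{poly}(k)(\mathrm{err}+\chi)$.*

*Proof.* Suppose the graph is a forest. Delete an edge $(i,j)$, and consider the resulting component of $i$. Add the row sums of $\pi$ over its centers and subtract the column sums over its labels. The result is $\pi_{ij}$, up to entries smaller than $1/K$. Hence every entry of $\pi$ is within $k^2\,\mathrm{err}$ of an integer. If $k^3\,\mathrm{err}<\frac12$, rounding gives a $0/1$ matrix whose row and column sums all equal 1. Otherwise the first claim is trivial. The second follows because $V$ is a $\mathrm{poly}(k)$-Lipschitz function of $\pi$ that vanishes at permutation matrices. ∎

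A cycle is unstable. Shifting mass around it preserves all winning rates, so the credits do not resist the shift. Meanwhile each center moves toward the mean whose share it has increased. Appendix B proves the following quantitative version.

**Lemma 6.** *There are $\varepsilon=K^{-O(1)}$ and $\Lambda=K^{O(1)}\log d$ with the following property. Let $t_0\le t\le t_1$, and condition on any past with $\chi_t=1$. With probability at least $K^{-O(1)}$, the pair $(\pi,H)$ moves more than $\varepsilon^2$ from its value at time $t$ within the next $\lceil\Lambda kw/\eta\rceil$ steps.*

**Lemma 7.** $\mathbb E\int_{[t_0,t_1]}\chi\le1/K$.

*Proof.* Let $\mathcal T_t$ be the window of Lemma 6. Its length is at most $2\Lambda w\le1$. By Lemmas 2 and 3(a),
$$\|(\dot\pi,\dot H)\|^2\le K^{O(1)}(\mathcal E/w+1).$$
The increments of $(\pi,H)$ are at most $K^{O(1)}\eta/w$. Apply Cauchy–Schwarz to the drift and Doob's inequality to the martingale part. Since $\eta\le w^2$, the largest squared displacement of $(\pi,H)$ during the window has expectation at most
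$$K^{O(1)}\Lambda\Big(\mathbb E\int_{\mathcal T_t}\mathcal E+w\Big).$$
By Lemma 6, this expectation is at least $K^{-O(1)}\mathbb E\chi_t$. Integrate over $t\in[t_0,t_1]$, an interval of length $\frac14\log K+O(1)$. For each $s$, the times $t$ with $s\in\mathcal T_t$ have total length at most $2\Lambda w$. By (6) and (3),
$$\mathbb E\int_{[t_0,t_1]}\chi\le K^{O(1)}\Lambda^2w\le K^{O(1)}\alpha\le1/K.\qquad∎$$

**Theorem 3 (Matching).** *There is a deterministic time $t_*\in[t_0,t_1]$ such that, with probability at least $1-K^{-1/10}$, some permutation $\varsigma$ satisfies $D_{\varsigma(j)j}\le2K^{-1/10}$ for all $j$ at time $t_*$.*

*Proof.* On $[t_0,t_1]$, all credits are at least $\sqrt K/2$. So (6), Cauchy–Schwarz and Lemma 7 give
$$\mathbb E\int_{[t_0,t_1]}(\mathrm{err}+\chi)\le\mathrm{poly}(k)K^{-1/4}\log K.\tag{7}$$
Put $\Phi=L+2Z$. By Lemma 4,
$$\Phi\approx W+2V+2J,\qquad\dot\Phi\lesssim-2W+2V-2J\lesssim-\Phi+4V .$$
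Lemma 5 then yields
$$\mathbb E\Phi_{t+1}\le\Big(1-\frac\eta k\Big)\mathbb E\Phi_t+\frac\eta k\,\mathrm{poly}(k)\,\mathbb E(\mathrm{err}_t+\chi_t).$$
By (6), $\mathbb E\Phi_t\le\mathrm{poly}(k)$ at some time within length 2 of $t_0$. Iterate the recursion from that time and use (7). Throughout the last unit of length of $[t_0,t_1]$, we obtain $\mathbb E\Phi_t\le\mathrm{poly}(k)K^{-1/4}\log K$.

We also have $W\le\Phi+\mathrm{poly}(k)(\mathrm{err}+\chi)$. By (7) again, some time $t_*$ in that last unit satisfies $\mathbb E(W+\mathrm{err}+\chi)\le K^{-1/5}$. By Markov's inequality, $W+\mathrm{err}+\chi\le K^{-1/10}$ with probability at least $1-K^{-1/10}$. On this event $\chi=0$, and Lemma 5 gives a permutation with $\pi_{\varsigma(j)j}\ge\frac12$ for all $j$. Hence $D_{\varsigma(j)j}\le2W$. ∎

## 5 Keeping the Matching

At time $t_*$ the credits are still large, so a center may still take samples from another cluster. We show that each such mistake makes the credits more equal.

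*Proof of Theorem 1.* Condition on a past in the event of Theorem 3, and relabel so that $\varsigma$ is the identity. Put
$$p_*=\bar p_{t_*}\in[\sqrt K,K],\qquad \gamma_0=C^2/R^2\ge B^{-2},\qquad\kappa=-2\log(1-\eta)\in[2\eta,3\eta].$$
A *mistake* is a win by center $i$ of a sample with label $j\ne i$. Consider the condition
$$\|a_i-\mu_i^\star\|\le C/10\quad\text{for all }i.\tag{8}$$
It holds at time $t_*$. While it holds, Lemma 1(c) shows that a mistake requires
$$p_i-p_j\ge(0.81-0.01)\gamma_0-O(\alpha)\ge\gamma_0/2.\tag{9}$$

Let $t_2$ be the first time with $\bar p_t\le\gamma_0/8$. Then $t_2\le N_0$ and $t_2-t_*=O(k\eta^{-1}\log K)$. Let $m_i(t)$ count the samples with label $i$ in $(t_*,t]$. By Kolmogorov's inequality, except with probability $K^{O(1)}\eta\le1/K$,
$$\kappa\,|m_i(t)-(t-t_*)/k|\le K^{-3}\quad\text{for all $i$ and all }t\in[t_*,t_2].\tag{10}$$
Assume (10), and put $y_i=\log(p_i/p_*)+\kappa m_i$. By (4), $\|y\|^2\le9k/p_*^2$ at time $t_*$. A correct assignment leaves $y$ unchanged. A mistake subtracts $\kappa$ from $y_i$ and adds $\kappa$ to $y_j$.

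Suppose a mistake occurs by time $t_2$ while (8) holds. Since $p_i\le2p_*$, (9) and (10) give
$$y_i-y_j\ge\frac{\gamma_0}{4p_*}-2K^{-3}\ge\frac{\gamma_0}{5p_*}.$$
So $\|y\|^2$ decreases by $2\kappa(y_i-y_j)-2\kappa^2\ge\kappa\gamma_0/(5p_*)$. There are therefore at most $45k/(\kappa\gamma_0p_*)$ such mistakes. Each moves one $a_i$ by at most $\eta R$, whereas a correct assignment brings $a_i$ closer to $\mu_i^\star$. By induction, up to time $t_2$,
$$\|a_i-\mu_i^\star\|\le R\big(\sqrt2K^{-1/20}+23kB^2K^{-1/2}\big)<C/10 .$$

At time $t_2$, we have $\log(p_i/\bar p_{t_2})\le\|y\|+K^{-3}\le\log2$. Thus every credit is at most $\gamma_0/4$. Credits never increase, so (9) can never hold again. By induction, (8) persists and no further mistake occurs. The total failure probability, including that of the coupling, is at most $K^{-1/10}+K^{-1}+7kN^{-9}\le\delta$. ∎

*Proof of Corollary 1.* On the event of Theorem 1, $\hat\mu_{\varsigma(j)}$ is the average of the samples with label $j$. Except with probability $ke^{-n/(8k)}\le\delta$, every label occurs at least $n/(2k)$ times. In the original process, given the labels, the squared error of an average of $m$ samples has law $\chi_d^2/m$. All $k$ of these chi-square variables are at most $2d$, except with probability $ke^{-d/8}\le\delta$. ∎

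## 6 Step Sizes Outside the Window

*Proof of Theorem 2.* (a) Take $\ell=C/10$, and assume that the first $n$ noises are typical. If $\|\xi_i\|\le2C$, then after an update
$$\|\xi_i\|^2\le(1-\eta)4C^2+4\eta\ell C+2\eta^2d\le4C^2 .$$
So this bound always holds.

Suppose inductively that $a_1$ lies on the segment $[0,u]$ and that $a_2=a_3=10u$. Associate center 1 with labels 1 and 2, and centers 2 and 3 with label 3. Each center is within $3C$ of its associated means, and at least $7C$ from the others. The noise changes a comparison of squared distances by $2|\langle z,\mu_1-\mu_i\rangle|\le28\ell C<40C^2$. Hence every sample is won by a center associated with its label, and the induction continues.

(b) Take $\ell=R$, and assume that the first $t$ noises are typical. Since $\rho\bar p_t\le e^{-4}$, Lemma 1(d) gives $\rho\max_ip_i\le4e^{-4}+O(R/\sqrt\nu)$. Lemma 1(b) then gives $\Gamma\succeq I/2$ and $|\langle\mu_i,\mu_j^\star-\mu_{j'}^\star\rangle|\le4R^2$. So the projection of $\mu_j^\star-\mu_{j'}^\star$ onto the span of the centers has squared norm at most
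$$32kR^4/\nu\le64kR^4/(\eta d).$$
The winner depends only on the projection of the sample onto that span. Finally, the total variation distance between two Gaussians with identity covariance is at most half the distance between their means. ∎

## 7 Conclusions

In high dimension, the variance of constant-step streaming $k$-means imposes a temporary balance constraint. For separated mixtures with equal weights, this constraint does the work of a seeding algorithm. It operates in the window $C^2\ll\eta d\ll C^4$, and neither exponent can be improved. We leave open the best dependence on $k$ and on the aspect ratio. We also leave open whether a schedule of step sizes can give a similar guarantee for unequal weights.

## A Proofs from Section 4

*Proof of Lemma 1.* Let $u$ lie in the convex hull of the means and seeds, which contains $0$. Every typical $z$ satisfies $|\langle z,u\rangle|\le\ell R$. Hence $|\langle\xi_i,u\rangle|\le\ell R$.

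Suppose that $\|\xi_i\|\le2\sqrt\nu$. A win replaces $\|\xi_i\|^2$ by $(1-\eta)^2\|\xi_i\|^2+\eta^2d$, up to an error of at most
$$4\eta\ell\sqrt\nu+\eta^2\ell\sqrt d\le5\eta\ell\sqrt\nu .$$
Since $\eta^2d=\nu(1-(1-\eta)^2)$, summing the geometric series gives
$$\big|\|\xi_i\|^2-(\nu-R^2p_i)\big|\le5\ell\sqrt\nu .$$
This implies $\|\xi_i\|\le2\sqrt\nu$, so both bounds hold by induction. For $i'\ne i$, a win by $i$ replaces $\langle\xi_i,\xi_{i'}\rangle$ by a convex combination of itself and $\langle z,\xi_{i'}\rangle$. Thus $|\langle\xi_i,\xi_{i'}\rangle|\le2\ell\sqrt\nu$. Expanding $\mu_i=a_i+\xi_i$ now gives (a) and (b).

For typical $z$, we have $|g_i|\le3\ell$. So (c) follows from (a) and (2). By (c), just before its most recent win, center $i$ had credit at least $\max_{i'}p_{i'}-1-O(\ell w)$. The maximum credit never increases, and a center that has never won attains it. This gives (d). ∎

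*Proof of Lemma 2.* Suppose that $i$ wins $\mu_j^\star+z$. Only row $i$ of $q$ changes. We have $\langle\mu_i-\mu_j^\star,\mu_i-\mu_{j'}^\star\rangle=\nu+R^2G^i_{jj'}$ and $-2\eta\nu+\eta^2\nu+\eta^2d=0$. Expanding the update therefore gives the exact identities
$$\frac{\Delta q_{ij'}}{\eta}=-2G^i_{jj'}+\eta q_{ij}-(1-\eta)wg_i+\frac{2\langle z,\eta\mu_j^\star-\mu_{j'}^\star\rangle+\eta(\|z\|^2-d)}{R^2},$$
$$\frac{\Delta\Gamma_{ii'}}{\eta}=-\Gamma_{ii'}+\rho s_{i'j}-\frac{\rho w}2g_{i'}\quad(i'\ne i),\qquad\Delta\Gamma_{ii}=\rho\,\Delta q_{i1}.$$
Here
$$s_{ij}=\langle\mu_i,\mu_j^\star\rangle/R^2=\tfrac12\big(q_{i1}-q_{ij}+C_{1j}^2/R^2\big)$$
is affine in $q$. Typicality and (3) give (a).

For (b), first let $z$ be an unconditioned Gaussian. The winner is determined by $g$ and the label. Gaussian regression gives
$$\mathbb E\Big[\frac{2\langle z,\mu_j^\star\rangle}{R^2}\,\Big|\,g\Big]=-\rho w\,s_{\cdot j}^\top\Gamma^{-1}g,\qquad\mathbb E\big[\|z\|^2-d\,\big|\,g\big]=g^\top\Gamma^{-1}g-k .$$
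So the drifts are sums of polynomials in $(q,\Gamma,\Gamma^{-1})$ multiplied by integrals of the form
$$\int\mathbf 1\{i=\arg\min_{i'}y_{i'}\}\;\psi(y-q_{\cdot j}/w)\,\varphi_\Gamma(y-q_{\cdot j}/w)\,dy .$$
Here $\varphi_\Gamma$ is the density of $\mathcal N(0,\Gamma)$, and $\psi$ is a monomial of degree at most two. These formulas define $b^q$ and $b^\Gamma$ on all of $\mathcal D$.

Derivatives in $(q/w,\Gamma)$ fall on $\psi\varphi_\Gamma$. Hence the derivatives of each integral, of any fixed order, are bounded by $\mathrm{poly}(k)$. This proves that $b^q,b^\Gamma,F,\pi,H$ are tame, and $G$ is tame because it is affine in $q$. Every term of $b^q-v$ carries a factor of at most $w$. Every term of $b^\Gamma$ carries a factor $\rho$ or an off-diagonal entry of $\Gamma$.

The second moments of $\Delta q/\eta$ and $\Delta\Gamma/\eta$ are at most $K^{O(1)}\le d$. Typicality fails with probability at most $d^{-19}$. By Cauchy–Schwarz, conditioning on it changes the drifts by $O(d^{-4})$. This proves (b).

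Part (c) is Taylor's formula on the convex set $\mathcal D$. By (a), the remainder contributes $K^{O(1)}\eta/w^2$ to the drift. By (b), the first-order term in $\Gamma$ contributes $K^{O(1)}\alpha$. ∎

*Proof of Lemma 3.* The matrix $H$ has one $k\times k$ block for each label. We work with one block. It equals $-\nabla^2f(y)$, where $y=q_{\cdot j}/w$ and $f=\min*\,\varphi_\Gamma$.

(a) The bound on $\partial_u\pi=-Hu$ follows from $0\preceq H\preceq\mathrm{poly}(k)I$. The function $\min$ is concave, so $\mathfrak m=-\nabla^2\min$ is a positive semidefinite matrix-valued measure [7, §6.3], and $H=\varphi_\Gamma*\mathfrak m$. Let $a,a'$ be unit vectors, and put $\psi=(\partial_{a'}\varphi_\Gamma)^2/\varphi_\Gamma$. The symmetry of third derivatives and Cauchy–Schwarz give
$$\big(a^\top(\partial_uH)a'\big)^2=\big(\partial_{a'}\varphi_\Gamma*a^\top\mathfrak mu\big)^2\le(u^\top Hu)\,(\psi*a^\top\mathfrak ma).$$
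Since $\min$ is 1-Lipschitz, one integration by parts bounds the last factor by $\|\partial_a\psi\|_{L^1}=O(1)$.

(b) The block is symmetric, its rows sum to zero, and its off-diagonal entries are nonpositive. It is therefore the Laplacian of a weighted graph on the centers. Let $A$ be a set containing $i$ but not $i'$. The weight $\mathbf 1_A^\top H\mathbf 1_A$ of this cut is the density at zero of
$$X=\min_{m\in A}(y_m+g_m)-\min_{m\notin A}(y_m+g_m).$$
The variable $X$ is a 3-Lipschitz function of a standard Gaussian vector, and it takes each sign with probability at least $1/K$. Let $\mathsf N$ be the standard normal distribution function. Gaussian isoperimetry [4, 9] gives
$$\mathsf N^{-1}(\Pr[X\le s])\ge\mathsf N^{-1}(\Pr[X\le0])+s/3\qquad(s\ge0).$$
Since $\mathsf N'(\mathsf N^{-1}(a))\ge\sqrt{2/\pi}\min(a,1-a)$, the cut has weight at least $1/(4K)$. This holds for every such $A$. So $i$ and $i'$ are joined by a path whose edges have weight at least $1/(4Kk^2)$. Cauchy–Schwarz along the path proves (b).

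(c) Given the label, Gaussian integration by parts gives
$$u^\top Hu=-\mathrm{Cov}(u_{\mathrm{winner}},u^\top\Gamma^{-1}g)\le2\|u\|\sqrt{\mathrm{Var}(u_{\mathrm{winner}})}.$$
Sum over the blocks and apply the law of total variance. ∎

## B Complete Details: Leaving a Cycle

We prove Lemma 6. Let $G_0,H_0,\pi_0$ be the values at time $t$. We choose $\varepsilon$ in Steps 2–4 and $\Lambda$ in Step 5. The exponents hidden in Steps 1–4 do not depend on these choices. Since $\alpha$ is chosen last, we may assume that $\alpha$, $\sqrt w$ and $\Lambda w$ are all at most $\varepsilon^2$.

Put
$$\omega=(q/w,\ \Gamma/\sqrt w)\in\mathbb R^m,\qquad b=(b^q,\sqrt w\,b^\Gamma),\qquad h=\frac{\eta}{kw},\qquad n=\lceil\Lambda/h\rceil .$$
Here $m\le2k^2$ and $d^{-2}\le h\le\alpha w$. By Lemma 2, $\Delta\omega$ has norm at most $K^{O(1)}h$ and conditional mean $h(b+O(d^{-4}))$. The Jacobian of $b$ is
$$\nabla_\omega b=\begin{pmatrix}2GH&0\\0&0\end{pmatrix}+O(K^{O(1)}\sqrt w).\tag{11}$$
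During $n$ steps, $G$ changes by at most $K^{O(1)}\Lambda w\le K^{O(1)}\varepsilon^2$.

Run two conditionally independent continuations $\omega,\omega'$ from time $t$. Say that a continuation has *moved* once its $(\pi,H)$ is more than $\varepsilon^2$ from $(\pi_0,H_0)$. It suffices to show that, with probability $K^{-O(1)}$, at least one of the two moves within $n$ steps.

**Step 1: an unstable direction.** Define
$$\tilde G=\mathrm{diag}(2G_0,0),\qquad T=\big(\mathrm{diag}(H_0,0)+\varepsilon I\big)^{1/2},\qquad A=T\tilde GT .$$
The matrix $A$ is symmetric, and $\|T^{-1}\|\le\varepsilon^{-1/2}$.

Let $u$ take the values $\pm1$ alternately on the edges of a simple cycle, and zero elsewhere. A center on the cycle, with neighboring labels $j$ and $j'$, contributes
$$G^i_{jj}+G^i_{j'j'}-2G^i_{jj'}=C_{jj'}^2/R^2$$
to $u^\top G_0u$. Thus $u^\top\tilde Gu\ge B^{-2}$.

Apply Lemma 3(b) at each label on the cycle. This gives $\langle u,y\rangle^2\le K^{O(1)}\|Ty\|^2$ for all $y$. Taking $y=T^{-2}u$ shows that $\|T^{-1}u\|^2\le K^{O(1)}$. The Rayleigh quotient at $T^{-1}u$ now shows that the top eigenvalue $\lambda$ of $A$ is at least $K^{-O(1)}$. Let $\phi$ be a corresponding unit eigenvector.

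**Step 2: noise in that direction.** Put $y=T(\omega-\omega')$ and $f=T(b(\omega)-b(\omega'))$. Then
$$\Delta y=h(f+\zeta+\iota),$$
where $\zeta$ is a martingale difference with $\|\zeta\|\le K^{O(1)}$, and $\iota$ is predictable with $\|\iota\|\le h$.

Suppose that neither continuation has moved. The vector $u'=\tilde GT\phi$ is supported on the $q$-coordinates, and $\|Tu'\|=\lambda$. For small enough $\varepsilon$, the current $H$ therefore satisfies
$$u'^\top Hu'\ge\lambda^2-K^{O(1)}\varepsilon\ge\lambda^2/2 .$$
If $i$ wins a sample with label $j$, Lemma 2(a) gives
$$\langle\phi,T\Delta\omega\rangle/h=-ku'_{ij}+O(K^{O(1)}\varepsilon^2).$$
By Lemma 3(c), $\mathrm{Var}(u'_{ij})\ge K^{-O(1)}$. Conditioning on typicality changes the law of $(i,j)$ by at most $d^{-19}$. Since the continuations are independent, we conclude that, for small enough $\varepsilon$,
$$\mathbb E\langle\phi,\zeta\rangle^2\ge K^{-O(1)}.\tag{12}$$
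Here and below, expectations of one-step quantities are conditional on the past of both continuations.

**Step 3: a growing quadratic form.** Choose $\theta\in[\lambda/2,\lambda)$ at distance at least $\lambda/(4m)$ from the spectrum of $A$. Let $\Pi_+$ and $\Pi_-$ be the spectral projections above and below $\theta$. Put
$$M=\Pi_+-\gamma\Pi_-,\qquad Q(y)=y^\top My .$$
By (12), we can choose $\gamma=K^{-O(1)}$ in $(0,1]$ so that $\mathbb EQ(\zeta)\ge K^{-O(1)}$. By construction,
$$y^\top MAy\ge\theta Q(y)+\frac{\gamma\lambda}{4m}\|y\|^2 .$$

Suppose now, in addition, that $\|\omega-\omega'\|\le\varepsilon$. Since $H$ is tame, it is within $K^{O(1)}\varepsilon$ of $H_0$ on the segment from $\omega$ to $\omega'$. By (11), $\nabla_\omega b=\tilde GT^2+O(K^{O(1)}\varepsilon)$ on that segment. Conjugating by $T$ gives
$$\|f-Ay\|\le K^{O(1)}\sqrt\varepsilon\,\|y\| .$$
So there is $\beta=K^{-O(1)}$ such that, for small enough $\varepsilon$,
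$$y^\top Mf\ge\theta Q(y)+\beta\|y\|^2,\qquad\mathbb EQ(\zeta)\ge\beta.\tag{13}$$
We have $\|f\|\le K^{O(1)}\|y\|$ and $2h^2\|y\|\le\frac12\beta h\|y\|^2+2h^3/\beta$. It follows that
$$\mathbb E\Delta Q=2h\,y^\top M(f+\iota)+h^2Q(f+\iota)+h^2\mathbb EQ(\zeta)\ge2\theta hQ+\beta h\|y\|^2+\tfrac12\beta h^2 .$$
Put $X=Q(y)+\beta h/(8\theta)$. Its initial value $X_0$ is at least $K^{-O(1)}h$, and
$$\mathbb E\Delta X\ge2\theta hX+\tfrac14\beta h(\|y\|^2+h),\qquad|\Delta X|\le K^{O(1)}h(\|y\|+h).\tag{14}$$

**Step 4: the continuations stay close.** Let $\tau$ be the number of steps until $X\le0$ or a continuation moves, capped at $n$. We claim that $\|\omega-\omega'\|\le\varepsilon$ before $\tau$, so that (13) and (14) apply there.

The claim holds initially. Suppose it holds at some step before $\tau$. Since neither continuation has moved, both values of $b$ are within $K^{O(1)}\varepsilon^2$ of $(-2G_0\pi_0,0)$. Thus $\|f\|\le K^{O(1)}\varepsilon^2$. Since $X>0$, (13) gives $\beta\|y\|^2\le\|y\|\|f\|+\beta h/8$. Hence
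$$\|\omega-\omega'\|\le\varepsilon^{-1/2}\big(\|f\|/\beta+\sqrt h\big)\le K^{O(1)}\varepsilon^{3/2}\le\varepsilon/2$$
for small enough $\varepsilon$. The next step adds at most $K^{O(1)}h\le\varepsilon/2$, which proves the claim. We now fix $\varepsilon=K^{-O(1)}$ small enough for Steps 2–4. In particular, $\|y\|\le1$ before $\tau$.

**Step 5: optional stopping.** Put $Y=X+\Theta h$, for a sufficiently large $\Theta=K^{O(1)}$. Before $\tau$ we have $Y\ge\Theta h$, so (14) gives
$$|\Delta Y|\le Y/2,\qquad\mathbb E(\Delta Y)^2\le\tfrac12Y\,\mathbb E\Delta Y .$$
For $|s|\le\frac12$, we have $(1+s)^{-1}\le1-s+2s^2$ and $\log(1+s)\ge s-s^2$.

The first inequality shows that $1/Y$, stopped at $\tau$, is a positive supermartingale. Therefore
$$\Pr[X_\tau\le0]\le\frac{\Theta h}{\Theta h+X_0}\le1-\vartheta,\qquad\text{where }\vartheta=K^{-O(1)}.$$
The second inequality and (14) show that, before $\tau$,
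$$\mathbb E\Delta\log Y\ge\frac{\mathbb E\Delta Y}{2Y}\ge h\min\Big(\theta,\frac{\beta}{8\Theta}\Big).$$
Since $Y_0\ge h\ge d^{-2}$ and $Y_\tau\le3$, we obtain $h\,\mathbb E\tau\le K^{O(1)}\log d$. By Markov's inequality, we can choose $\Lambda=K^{O(1)}\log d$ so that $\Pr[\tau=n]\le\vartheta/2$.

With probability at least $\vartheta/2$, then, the process stops because one of the continuations has moved. The two have the same law, so each moves within $n$ steps with probability at least $\vartheta/4$. This proves Lemma 6. ∎
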